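# Lower bounds for maintaining the $H$-measure with external class priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $H$-measure of a classifier depends on its ROC curve, on a $\mathrm{Beta}(\alpha,\beta)$ distribution of costs, and on the class priors. Tatti showed that it can be maintained exactly in $O(\log^2 n)$ time per update when the priors are the class proportions of the $n$ current data points. For other priors he gave an approximation algorithm.

We prove that the exact algorithm cannot be extended to general priors. Our lower bounds are unconditional, and they hold on a real RAM with rounding, exponentials, logarithms and incomplete beta functions. If the prior is given with the query, then $\Omega(n^{2/3}/\log n)$ time is needed for all $\alpha$ and $\beta$, after any preprocessing. If $\alpha+\beta$ is not an integer, then $\Omega(n^{2/3})$ amortized time is needed even for a fixed prior in a sliding window. In both cases $O(n^{2/3})$ time suffices. Under exponential decay the complexity rises to $\Theta(n)$. Finally, we show that the fixed-prior bound needs a condition on the parameters: for integer $\alpha$ and $\beta$ we give an exact algorithm with $\tilde O(n^{1/3})$ amortized update time.

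**Keywords:** $H$-measure, online algorithm, lower bound, algebraic complexity

## 1 Introduction

A deployed classifier is usually evaluated on the cases for which labels happen to be available, and their class proportions need not match those of the population. In fraud detection, for example, analysts may label a sample in which fraud is heavily oversampled. A cost-based measure such as the $H$-measure [7] should then use class priors from another source. We call such priors *external*.

Tatti [19] studied how to maintain the $H$-measure while data points are added and deleted. His exact algorithm takes $O(\log^2 n)$ time per update, but it relies on a cancellation that occurs only when the priors are estimated from the current data. For external priors he gives an approximation, and remarks without proof that approximating is necessary for sublinear update time. We study to what extent this is true.

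First we let the prior be given with the query, as Tatti's approximation algorithm allows. The convex hull of the ROC curve has $O(n^{2/3})$ edges, so summing over the hull already takes sublinear time. We show that no data structure improves on this by more than a logarithmic factor.

We also consider exponential decay, a setting left open in [19]. Here a query needs $\Omega(n)$ time, so recomputing from the sorted data is optimal. If the arrival times are real numbers, the same bound holds for every fixed prior.

Next we return to unweighted data and fix the prior in advance. The algorithm can now prepare for future updates, which carry only discrete information. Nevertheless, if $\alpha+\beta$ is not an integer, we construct a stream of at most $2n$ points on which a sliding window takes $\Omega(n^{5/3})$ total time. For integer parameters, on the other hand, preparation gives a polynomial speed-up.

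| Setting | Parameters | Upper bound | Lower bound |
|---|---|---|---|
| Prior estimated from the data | all | $O(\log^2 n)$ [19] | |
| Prior given with the query | all | $O(n^{2/3})$ | $\Omega(n^{2/3}/\log n)$, Prop. 4 |
| The same, with exponential decay | all | $O(n)$ | $\Omega(n)$, Prop. 5 |
| Fixed prior, decay in real time | all | $O(n)$ | $\Omega(n)$, Prop. 5 |
| Fixed prior | $\alpha+\beta\notin\mathbb Z$ | $O(n^{2/3})$ | $\Omega(n^{2/3})$, Prop. 8 |
| Fixed prior | $\alpha,\beta\in\mathbb N$ | $\tilde O(n^{1/3})$, Prop. 10 | |

*Table 1: Time for one update followed by an exact evaluation. The last two rows are amortized, and $\tilde O$ hides polylogarithmic factors.*

**Structure:** Section 2 defines the measure and the model, and Section 3 discusses earlier work. Section 4 develops the tools for the lower bounds, which we prove in Sections 5–6. Section 7 gives the algorithm for integer parameters, and Section 8 lists what remains open.

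## 2 Preliminaries

A data point consists of a score and a label in $\{1,2\}$. Let $Z$ be a multiset of $n$ points with label counts $n_1,n_2>0$. For a threshold $\xi$, let $r(\xi)=(r_1(\xi),r_2(\xi))$ be the label counts among the points with score at most $\xi$. These pairs form the non-normalized ROC curve. Its *hull* is the convex path from $(0,0)$ to $(n_1,n_2)$ that encloses the curve and whose edge vectors $(a_e,b_e)$ have strictly increasing ratios $s_e=b_e/a_e\in[0,\infty]$.

Fix constants $\alpha,\beta>0$ and let $u(c)=c^{\alpha-1}(1-c)^{\beta-1}/B(\alpha,\beta)$. Given priors $\pi_1,\pi_2$, define
$$
L=\int_0^1\min_\xi\Big[c\,\pi_1\Big(1-\frac{r_1(\xi)}{n_1}\Big)+(1-c)\,\pi_2\frac{r_2(\xi)}{n_2}\Big]u(c)\,dc .
$$
The $H$-measure is $H=1-L/L_{\max}$, where $L_{\max}$ is the value of $L$ for a hull with one edge. We represent the priors by the odds $z=\pi_2/\pi_1$, which we call *the prior*.

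An edge after the threshold adds $c\pi_1a_e/n_1$ to the loss, and an edge before it adds $(1-c)\pi_2b_e/n_2$. Since the ratios increase, the best threshold picks the smaller term for every edge. Writing
$$
F(w)=\int_0^1\min\big(c,(1-c)w\big)\,u(c)\,dc ,
$$
we obtain
$$
H=1-\frac{f_Z(z\,n_1/n_2)}{n_1F(z)},\qquad\text{where}\qquad f_Z(w)=\sum_{e:\ a_e,b_e>0}a_eF(s_ew). \tag{1}
$$
If the prior is estimated from $Z$, then $z=n_2/n_1$, and only $f_Z(1)$ is ever needed. This is the cancellation used in [19]. With an external prior the argument of $f_Z$ moves.

Splitting the integral at $c=w/(1+w)$ expresses $F$ through a constant number of incomplete beta functions. In particular, $F$ is analytic on $(0,\infty)$, and it is a rational function when $\alpha$ and $\beta$ are integers. We also have $F'(w)=\int_{w/(1+w)}^1(1-c)u(c)\,dc$, and so
$$
F''(w)=-\frac{w^{\alpha-1}(1+w)^{-\nu}}{B(\alpha,\beta)},\qquad\text{where}\qquad \nu=\alpha+\beta+1. \tag{2}
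$$

**The baseline.** Tatti [19, Section 5.2] maintains the hull and its edge vectors in a balanced search tree in $O(\log^2 n)$ time per update. By a theorem of Andrews [1], a convex polygon with $k\ge3$ vertices in $\mathbb Z^2$ has area $\Omega(k^3)$. The hull therefore has $O(n^{2/3})$ edges, and Eq. 1 can be evaluated in $O(n^{2/3})$ time for any prior.

**Exponential decay.** Given $0<\gamma<1$, a point of age $t$ has weight $\gamma^t$, and all counts are replaced by total weights. Scaling the weights does not change $H$, so we may instead give a point arriving at time $t$ the permanent weight $\gamma^{-t}$. If the points are kept sorted, then $H$ can be computed in $O(n)$ time.

**Model of computation.** As in [19], operations on real numbers take constant time. We allow arithmetic, comparisons, rounding to an integer, indirect addressing, random bits, $\exp$, $\log$, and incomplete beta functions with constant parameters. Roots and powers are available through $\exp$ and $\log$.

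The initial memory may hold countably many arbitrary reals. These may depend on the data, but not on the real input under discussion, which is the prior except in Proposition 5(b). Our lower bounds apply to every run that returns the correct values, so they cover randomized algorithms as well.

## 3 Related work

The closest work is [19], which adapts the dynamic convex hull of Overmars and van Leeuwen [14]. We know of no published lower bound for maintaining the $H$-measure. Jacob and Brodal [9] prove logarithmic lower bounds for dynamic convex hulls, and Dallant and Iacono [5] prove conditional polynomial bounds for other dynamic geometric measures. Unconditional cell-probe techniques reach $\Omega((\log n/\log\log n)^2)$ [11, 13]. Our bounds are of a different kind, as they count the operations needed to produce exact real values.

Frandsen, Hansen and Miltersen [6] prove polynomial lower bounds for dynamic algebraic problems, in which the updates supply arbitrary field elements. In our unweighted setting the hull has small integer coordinates, and the prior is the only real input that affects the answer.

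Our proofs use two classical ideas. The argument of Section 5 follows Schnorr's proof [18] that some polynomials with 0/1 coefficients are hard to evaluate; see also [4, Chapter 9]. We handle special functions through differential equations, in the spirit of Khovanskii's Pfaffian chains [10], and we count with the method of Rónyai, Babai and Ganapathy [16].

The argument of Section 6 is related to that of Pippenger [15], who bounds the cost of root extractions using a Galois group. To cover irrational exponents and integrals, we use differential fields instead [12, 17].

The algorithm in Section 7 combines fast multipoint evaluation [3] with the logarithmic method [2].

## 4 Turning algorithms into chains

In this section we replace a run of an algorithm by a short sequence of analytic functions. We then show that the individual terms of $f_Z$ can be recovered from its derivatives.

A *chain* of length $m$ at $z_0>0$ is a sequence $v_0,\dots,v_m$ of real functions, analytic near $z_0$, such that $v_0(z)=z$ and each later $v_k$ satisfies one of the rules
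$$
v_k'=0,\qquad v_k=v_i+v_j,\qquad v_k=v_iv_j,\qquad v_k=1/v_i,\qquad v_k=\exp v_i,\qquad v_k'=v_iv_j'
$$
for some $i,j<k$.

A chain solves a system of polynomial differential equations of low degree. Set $P_0=1$, and for the six rules define $P_k$, respectively, as
$$
0,\qquad P_i+P_j,\qquad X_iP_j+X_jP_i,\qquad -X_k^2P_i,\qquad X_kP_i,\qquad X_iP_j .
$$
By induction,
$$
v_k'=P_k(v_0,\dots,v_k)\qquad\text{and}\qquad\deg P_k\le 2k. \tag{3}
$$
The polynomials $P_k$ depend only on the rules and indices used, and not on the constants in the chain.

**Proposition 1.** *Let $C$ be a countable set of reals and let $\mathcal F$ be a countable set of analytic functions on $(0,\infty)$. The following holds for all but countably many $z_0>0$. If a run of $t$ instructions starts from $z_0$ and constants in $C$, and produces $f(z_0)$ for some functions $f\in\mathcal F$, then one chain of length $O(t)$ at $z_0$ contains all these functions.*

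*Proof.* Record the instructions of the run that create numbers. Treat as constants the random bits, the results of rounding, and the values of incomplete beta functions at $0$ and $1$. The record is a straight-line program in $z$ whose constants lie in a countable set independent of $z_0$. There are only countably many such programs.

Each intermediate result $g$ of such a program is analytic on the open set where all arguments stay in the interiors of their domains. For every such $g$ and every $f\in\mathcal F$, exclude the isolated zeros of $g-f$. This excludes countably many points. At any other $z_0$, the equality $g(z_0)=f(z_0)$ implies that $g=f$ near $z_0$.

It remains to simulate each instruction by $O(1)$ rules. This is immediate for arithmetic and $\exp$. For the other two instructions we use the last rule, since
$$
(\log v)'=\frac1v\,v'\qquad\text{and}\qquad B(v;a,b)'=\exp\big((a-1)\log v+(b-1)\log(1-v)\big)\,v' . \qquad\square
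$$

For $\sigma>0$, write $y_\sigma(z)=(1+\sigma z)^{-\nu}$.

**Proposition 2.** *Let $\sigma_1,\dots,\sigma_d>0$ be distinct. There are rational functions $R_{ej}$, without poles on $(0,\infty)$, such that for every $x\in\mathbb R^d$ the function $f(z)=\sum_e x_eF(\sigma_ez)$ satisfies*
$$
x_e\,y_{\sigma_e}(z)=z^{1-\alpha}\sum_{j=2}^{d+1}R_{ej}(z)f^{(j)}(z),\qquad e=1,\dots,d.
$$

*Proof.* Let $g=-B(\alpha,\beta)z^{1-\alpha}f''$. Eq. 2 gives $g=\sum_e\sigma_e^{\alpha+1}x_ey_{\sigma_e}$. Hence, for $j=0,\dots,d-1$,
$$
g^{(j)}=(-1)^j\nu(\nu+1)\cdots(\nu+j-1)\sum_e\Big(\frac{\sigma_e}{1+\sigma_ez}\Big)^j\sigma_e^{\alpha+1}\,x_ey_{\sigma_e}.
$$
Up to nonzero constant factors, this is a Vandermonde system in the unknowns $x_ey_{\sigma_e}$. Its nodes are rational in $z$ and distinct for every $z>0$. Solving the system and expanding $g^{(j)}$ by the product rule proves the claim. $\square$

## 5 Changing the prior

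We now assume that the prior is given with the query. The algorithm may store real numbers that encode the whole data set, so we cannot simply count its memory states. Instead we show that short chains reach only a few of the functions $f_Z$, whatever their constants are.

**Proposition 3.** *Fix $z_0>0$, distinct $\sigma_1,\dots,\sigma_d>0$, and a finite set $W\subset\mathbb R$. The number of vectors $x\in W^d$ for which $\sum_e x_eF(\sigma_ez)$ occurs in a chain of length at most $m$ at $z_0$ is at most $(2md|W|)^{O(m)}$.*

*Proof.* Pad the chains with constants to length $m$. The *shape* of a chain consists of its rules, their indices, and the position of the desired function $f$. There are at most $(m+1)(6m^2)^m$ shapes. Fix one of them.

By Eq. 3, the derivative $f^{(j)}$ is a polynomial in $v_0,\dots,v_m$ of degree at most $1+2mj$, and this polynomial is determined by the shape. Evaluating Proposition 2 at $z_0$ therefore gives polynomials $Q_1,\dots,Q_d$ of degree at most $D=1+2m(d+1)$, independent of $x$, such that
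$$
x_e=Q_e\big(v_0(z_0),\dots,v_m(z_0)\big).
$$

For each $x\in W^d$ obtained with this shape, choose one chain and let $p_x\in\mathbb R^{m+1}$ be its value at $z_0$. The polynomial
$$
G_x=\prod_{e=1}^d\ \prod_{\omega\in W\setminus\{x_e\}}(Q_e-\omega)
$$
is nonzero at $p_x$ and vanishes at $p_{x'}$ for every other such vector $x'$. Thus the polynomials $G_x$ are linearly independent. They have $m+1$ variables and degree at most $d|W|D$, so there are at most $(d|W|D+1)^{m+1}$ of them. Multiplying by the number of shapes proves the claim. $\square$

### 5.1 Unweighted data

Let $k=\lfloor(n/6)^{1/3}\rfloor$, and let $A$ be the set of coprime pairs $(a,b)$ with $1\le a,b\le k$. Then $|A|=\Theta(n^{2/3})$. The *group* $(a,b)$ consists of $a$ points with label 1 and $b$ points with label 2, all with score $b/a$. Together the groups have at most $2k^3\le n/3$ points.

A *filler* is either a point with label 1 and score $0$, or a point with label 2 and score $n$. In a data set made of groups and fillers, the ratios increase with the score, so each group is an edge of the hull. The fillers change $n_1$ and $n_2$ but contribute nothing to $f_Z$.

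**Proposition 4.** *Let $\alpha,\beta>0$, and assume that the prior is given with the query. For every algorithm and all but countably many priors, there is a data set of $n$ points on which the query takes $\Omega(n^{2/3}/\log n)$ time. This holds regardless of the time and space spent on preprocessing.*

*Proof.* For $S\subseteq A$, take the groups in $S$ and add fillers until $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$. By Eq. 1, a constant number of instructions turns the answer to a query $z$ into
$$
f_S(z)=\sum_{(a,b)\in S}aF\Big(\frac{bn_1}{an_2}\,z\Big).
$$
These $2^{|A|}$ functions have distinct coefficient vectors in $\{0,\dots,k\}^{|A|}$. If all of them have chains of length at most $m\le n$ at $z_0$, then Proposition 3 gives $2^{|A|}\le n^{O(m)}$. So for every $z_0$, some $f_S$ needs a chain of length $\Omega(|A|/\log n)$.

Let $C$ contain the constants of the algorithm and all numbers that can be in its memory before the query, over all $S$ and all outcomes of the random bits. This set is countable, and Proposition 1 completes the proof. $\square$

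Amortizing over many queries does not help. There are finitely many sets $S$, so one of them needs a long chain at uncountably many points $z_0$. After each query we can enlarge $C$ by all numbers that may have been computed, and then pick another such $z_0$ outside the new exceptional set. This gives arbitrarily long sequences of slow queries.

For integer $\alpha$ and $\beta$, rational priors are already hard for deterministic algorithms that use only arithmetic and comparisons. With query time $t$, such an algorithm has finitely many execution paths for each $S$. One of them is correct for infinitely many rational priors, so it computes the rational function $H$ identically. This gives a chain of length $O(t)$ for $f_S$ at all but finitely many points, and the same count applies.

### 5.2 Exponential decay

With decay the hull can have $\Theta(n)$ edges, and the order of arrival provides $\Theta(n\log n)$ bits of freedom. This makes the count tight.

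**Proposition 5.** *Let $\alpha,\beta>0$ and $0<\gamma<1$. Under exponential decay, processing the latest of $n$ points and reporting $H$ takes $\Omega(n)$ time in the worst case, regardless of earlier work, in both of the following settings.*

*(a) The points arrive at times $1,2,\dots$, and the prior is given with the query.*

*(b) The prior is any fixed number, and the arrival times are real inputs.*

*Proof.* Let points with label 1 arrive at times $1,\dots,k$, and points with label 2 at times $k+1,\dots,4k$. For $i=1,\dots,k$ choose a partner $j(i)\in\{k+1,\dots,4k\}$, so that the partners are distinct and the differences $j(i)-i$ are distinct. Each choice has to avoid fewer than $2k$ values, so there are at least $k^k$ such assignments.

Give the points $i$ and $j(i)$ the score $j(i)-i$, and give the remaining points the score $4k$. A pair with score $e$ has the weights $(\gamma^{-i},\gamma^{-i-e})$, and its ratio $\gamma^{-e}$ increases with $e$. Hence every pair is an edge of the hull, and
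$$
f_Z(w)=\sum_{e=1}^{4k-1}x_eF(\gamma^{-e}w),
$$
where $x_e=\gamma^{-i}$ if $j(i)-i=e$, and $x_e=0$ if there is no such $i$.

The vector $x$ determines the assignment, and its entries lie in a fixed set of size $k+1$. If all these functions have chains of length at most $m\le k$ at a point $w_0$, then Proposition 3 gives $k^k\le k^{O(m)}$. So at every $w_0$, some $f_Z$ needs a chain of length $\Omega(k)$.

The total weights $n_1$ and $n_2$ do not depend on the assignment. In setting (a), we obtain $f_Z(w)$ from the query $z=wn_2/n_1$.

In setting (b), let one more point, with label 2 and score $4k$, arrive at time $t>4k$. This leaves $f_Z$ unchanged, and the new value of $H$ yields $f_Z(w)$ for
$$
w=\frac{zn_1}{n_2+\gamma^{-t}} .
$$
Here $w$ ranges over an interval, and $t$ can be computed from $w$ with $O(1)$ instructions. In both settings, Proposition 1 applied to the variable $w$ proves the claim. $\square$

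Setting (b) includes the area under the cost curve, which equals $2L$ for $z=1$ and $\alpha=\beta=1$.

## 6 Fixing the prior

We return to unweighted data and assume that the prior is given once, before the first update. The memory may now depend on the prior, so the previous argument fails.

Instead we treat the entire run as one chain. Each change of $n_1/n_2$ rescales the arguments in Eq. 1 and so introduces new functions $y_\sigma$. We will show that if $\nu$ is not an integer, then each of these functions costs one rule of the chain.

All fields in this section consist of germs of real meromorphic functions at $z_0$, and they contain $\mathbb R$. We use the fact that two nonzero germs with the same logarithmic derivative $y'/y$ have a constant ratio. The next proposition is standard differential algebra (see [12, 17]), and we include a proof for completeness.

**Proposition 6.** *Let $K$ be a field closed under differentiation, and let $\theta\neq0$ satisfy $\theta'\in K$ or $\theta'/\theta\in K$. If $y\in K(\theta)$ is nonzero and $y'/y\in K$, then $y=c\,\theta^i$ for some $c\in K$ and $i\in\mathbb Z$.*

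*Proof.* Assume first that $\theta$ is transcendental over $K$. Differentiation maps $K[\theta]$ to itself without raising degrees. Write $y=c\prod_p p^{e_p}$, where $c\in K$, the polynomials $p$ are distinct, monic and irreducible, and the $e_p$ are nonzero integers. Then $\sum_p e_p\,p'/p\in K$. Clearing denominators shows that each $p$ divides $p'$, so $p'=qp$ for some $q\in K$.

If $\theta'\in K$, then $\deg p'<\deg p$, and hence $p'=0$. This makes $p$ a real constant, which is impossible, so $y=c$.

If $\theta'/\theta\in K$, then differentiation maps each $K\theta^i$ to itself. Every nonzero term of $p$ therefore has logarithmic derivative $q$. Two such terms would have a constant ratio, so there is only one, and $p=\theta$.

Now assume that $\theta$ is algebraic of degree $\ell$. If $\theta'/\theta\in K$, expand $y$ in the basis $1,\theta,\dots,\theta^{\ell-1}$. The argument just given shows that the expansion has one term.

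If $\theta'\in K$, differentiate the minimal equation $\theta^\ell+c\,\theta^{\ell-1}+\dots=0$. The result has degree below $\ell$, so its coefficients vanish. In particular, $\ell\theta'+c'=0$. Thus $\ell\theta+c$ is constant and $\theta\in K$. $\square$

**Proposition 7.** *Assume that $\alpha+\beta\notin\mathbb Z$. Suppose that a chain of length $m$ contains several functions of the form $\sum_\sigma x_\sigma F(\sigma z)$, each a finite sum over distinct $\sigma>0$ with nonzero coefficients. If $M$ different values of $\sigma$ occur in total, then $m\ge M-1$.*

*Proof.* Let $K_k=\mathbb R(v_0,\dots,v_k)$ for $k\le m$, and let $K_{m+1}=K_m(z^\alpha)$. By Eq. 3, these fields are closed under differentiation. Each field either equals the previous one or is obtained from it by adjoining an element $\theta$ as in Proposition 6. Define the multiplicative groups
$$
E_k=\{\,y\in K_k\setminus\{0\}\ :\ y'/y\in\mathbb R(z)\,\}.
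$$
Note that $E_0$ consists of all nonzero rational functions.

The natural map $E_k\to K_k^\times/K_{k-1}^\times$ has kernel $E_{k-1}$. By Proposition 6, its image lies in a cyclic group. So every quotient $E_k/E_{k-1}$ is cyclic. Consequently, the abelian group $E_{m+1}/E_0$ can be generated by $m+1$ elements, and so can each of its subgroups.

By Proposition 2, all $M$ functions $y_\sigma$ lie in $K_{m+1}$, and hence in $E_{m+1}$. Consider a product $\prod_\sigma y_\sigma^{e_\sigma}$ with integer exponents. Its logarithmic derivative has residue $-\nu e_\sigma$ at $-1/\sigma$. The product is therefore rational if and only if every $\nu e_\sigma$ is an integer.

It follows that the $y_\sigma$ generate a subgroup of $E_{m+1}/E_0$ isomorphic to $\mathbb Z^M$ if $\nu$ is irrational, and to $(\mathbb Z/q\mathbb Z)^M$ if $\nu$ has denominator $q\ge2$. Both groups need $M$ generators, so $M\le m+1$. $\square$

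Applied to the data set with all the groups in $A$, this removes the logarithm from Proposition 4 when $\alpha+\beta\notin\mathbb Z$. For a fixed prior, we need a stream in which many windows have disjoint sets of values $\sigma$.

**Proposition 8.** *Assume that $\alpha+\beta\notin\mathbb Z$. For every large $n$ there is a stream of at most $2n$ points with the following property. For every algorithm and all but countably many fixed priors, computing $H$ for all windows of $n$ consecutive points takes $\Omega(n^{5/3})$ time. Time is counted from the moment the prior is given, and the algorithm may know the stream in advance.*

*Proof.* Let the *core* be the union of all groups in $A$, and let $N\ge2n/3$ be $n$ minus the size of the core. The stream consists of $N$ fillers with label 1, then the core, and then $N$ fillers with label 2.

Every window contains the core. As the window slides, $n_1$ takes every integer value in $[n/3,2n/3]$, and $n_2=n-n_1$. By Eq. 1 and Proposition 1, a correct run of $t$ instructions gives a chain of length $O(t+n)$ that contains
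$$
\sum_{(a,b)\in A}aF\Big(\frac{bn_1}{an_2}\,z\Big)
$$
for each such $n_1$. By Proposition 7, it suffices to find $\Omega(n|A|)$ distinct numbers $\sigma=bn_1/(an_2)$.

Call $n_1\in[n/3,2n/3]$ *good* if there are distinct primes $p,q>\sqrt n$ with $p\mid n_1$ and $q\mid n_2$. An integer up to $n$ has at most one prime factor above $\sqrt n$. For $n/3\le x\le n$, the number of integers up to $x$ with such a factor is, by Mertens' theorem,
$$
\sum_{\sqrt n<p\le x}\lfloor x/p\rfloor=(\ln2+o(1))\,x .
$$
The interval $[n/3,2n/3]$ is symmetric under $n_1\mapsto n-n_1$. Hence both $n_1$ and $n_2$ have such a factor for a fraction of at least $2\ln2-1-o(1)>1/3$ of the values. If the two factors are equal, then this prime divides $n$, which accounts for at most $\sqrt n$ values of $n_1$. So $\Omega(n)$ values are good.

Let $n_1$ be good and let $(a,b)\in A$. Since $a,b<\sqrt n$, the primes $p$ and $q$ are the only primes above $\sqrt n$ in the reduced numerator and denominator of $\sigma$, respectively. Thus $\sigma$ determines $p$ and $q$. As $pq>n$, the congruences
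$$
n_1\equiv0\pmod p\qquad\text{and}\qquad n_1\equiv n\pmod q
$$
determine $n_1$. Then $\sigma$ determines $b/a$, and hence the coprime pair $(a,b)$. All these numbers $\sigma$ are therefore distinct. $\square$

The $\Theta(n^{2/3})$ edges that contribute to $f_Z$ never change in this stream. The whole cost comes from the drift in the class proportions.

## 7 Speeding up integer parameters

In this section we show that Proposition 8 fails for integer parameters, such as the choice $\alpha=\beta=2$ in [19]. In this case $f_Z$ is a rational function, and we can evaluate it at many future values of $n_1/n_2$ at once. First we need to bound how quickly the hull changes.

**Proposition 9.** *Adding or deleting one point removes and inserts $O(n^{1/3})$ edge vectors of the hull. These can be listed in $\tilde O(n^{1/3})$ time.*

*Proof.* Use the coordinates $(x,y)=(r_1+r_2,\ r_1)$, in which the hull is an upper hull with slopes in $[0,1]$. Name each vertex by the largest score that it counts, and name the origin $-\infty$. An edge between vertices $\rho<\rho'$ *covers* the scores in $(\rho,\rho']$.

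Let $Z$ and $Z'$ differ by one point with score $\tau$. Write $r,r'$ for their curves in these coordinates and $Y,Y'$ for their hulls. The following two observations also hold with $Z$ and $Z'$ exchanged.

First, let $\xi\ne\tau$ name a vertex of $Y$ but not of $Y'$. Then $\rho<\xi<\rho'$ for some edge $(\rho,\rho')$ of $Y'$, and $r'(\xi)$ lies on or below that edge. This edge must cover $\tau$. Otherwise the points $r(\rho),r(\xi),r(\rho')$ would be a translate of $r'(\rho),r'(\xi),r'(\rho')$, and $\xi$ would not be a vertex of $Y$.

Second, let an edge $(\rho,\rho')$ of $Y'$ with slope $c$ cover $\tau$. For $\xi\in[\rho,\rho']$, let $h(\xi)$ be the value of $y-cx$ at $r(\xi)-r(\rho)$. The corresponding value for $Z'$ is at most $0$, equals $0$ at both ends, and differs from $h(\xi)$ by at most $1$. Hence $h\le1$, $h(\rho)=0$ and $h(\rho')\ge-1$. A vertex of $Y$ in this range lies on or above the segment from $r(\rho)$ to $r(\rho')$, so it satisfies $|h|\le1$. These vertices lie in a parallelogram of area $O(n)$, and by Andrews' theorem there are $O(n^{1/3})$ of them.

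Let $J$ be the smallest closed interval that contains $\tau$ and the endpoints of the edges of $Y$ and $Y'$ that cover $\tau$. By the two observations, each hull has $O(n^{1/3})$ vertices in $J$, and the hulls have the same vertex names outside $J$. Edges whose closed score ranges avoid $J$ are therefore common to both hulls.

To list the other edges, we maintain the new hull as in [19] and keep a copy of the old hull in a separate search tree. We search for $\tau$ in both trees, walk through $J$, and then update the copy. $\square$

The bound on the number of edges is tight. Let $G=k^2(k+1)$, and take sets of tied points with the label counts
$$
(G,k),\quad (k^2+k-1,1),\quad\dots,\quad(k^2+1,1),\quad(G,k+1),
$$
in increasing order of score. There are $\Theta(k^3)$ points and $k+1$ hull edges. Move one point with label 2 from the last set to the first. Every proper prefix now has ratio at least $(k+\frac12)/G$, and every proper suffix has ratio at most this value. So the hull collapses to a single edge.

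**Proposition 10.** *Let $\alpha$ and $\beta$ be positive integers, and let the prior be fixed. The $H$-measure can be maintained exactly under additions and deletions in $\tilde O(n^{1/3})$ amortized time. The only real operations needed are arithmetic and comparisons.*

*Proof.* Each term $\pm aF(sw)$ is a rational function of $w$ with constant degree, and its denominator is nonzero for $w>0$. With fast polynomial multiplication, we can combine $k$ terms into one fraction in $\tilde O(k)$ time. A polynomial of degree $O(k)$ can be evaluated at $k'$ points in $\tilde O(k+k')$ time [3].

To *tabulate a sum with radius $R$* means to evaluate it at $zn_1'/n_2'$ for all positive integers $n_1',n_2'$ that are within $R$ of the current label counts. For $k$ terms this takes $\tilde O(k+R^2)$ time.

We work in phases of $T$ updates, where $T=\Theta(n^{1/3})$ is a power of two.

1. At the start of a phase, tabulate $f_Z$ with radius $T$.
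2. At the $j$th update, use Proposition 9 to record the change in $f_Z$ as $O(n^{1/3})$ signed terms.
3. Let $2^i$ be the largest power of two dividing $j$. Tabulate the sum of the terms recorded in the last $2^i$ updates with radius $2^i$.

The binary expansion of $j$ splits the first $j$ updates into $O(\log n)$ blocks, each of which has been tabulated. A block of length $2^i$ in this split ended fewer than $2^i$ updates ago, so its table contains the current label counts. Adding these entries to the entry from Step 1 gives $f_Z(zn_1/n_2)$, and Eq. 1 gives $H$.

The time spent in a phase is
$$
\tilde O(n^{2/3}+T^2)+\sum_{2^i\le T}\frac{T}{2^i}\,\tilde O\big(2^in^{1/3}+4^i\big)=\tilde O(Tn^{1/3}),
$$
which proves the claim. $\square$

In particular, the area under the cost curve, which [19] only approximates, can be maintained exactly within this time.

## 8 Conclusions

We showed that exact polylogarithmic maintenance of the $H$-measure does not extend to general priors. If the prior is given with the query, then summing over the hull is optimal up to a logarithmic factor for every beta distribution. Under exponential decay, linear time is optimal. For a fixed prior, the amortized complexity is $\Theta(n^{2/3})$ when $\alpha+\beta$ is not an integer, and it drops to $\tilde O(n^{1/3})$ when both parameters are integers.

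The lower bounds concern exact values and do not restrict approximation algorithms. Proposition 8 also excludes countably many priors, and it charges for any tables built after the prior is known.

For unweighted data with a fixed prior, we have no polynomial lower bound when $\alpha+\beta$ is an integer. This case includes $\alpha=\beta=2$ and the distribution $\mathrm{Beta}(1+\pi_1,1+\pi_2)$ of Hand and Anagnostopoulos [8]. The example in Section 7 shows that an algorithm with $o(n^{1/3})$ update time could not afford to list the changes in the hull.
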